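\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\src}{\mathrm s}
\newcommand{\tgt}{\mathrm t}
\newcommand{\calB}{\mathcal B}
\newcommand{\calD}{\mathcal D}
\newcommand{\calF}{\mathcal F}
\newcommand{\ddt}{\frac{d}{dt}}

\title{A Clock and a Capped Budget:\\ A Short Proof That Gradient Flow Mispredicts Finite-Batch SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao et al.\ (2026) proved that pretraining can separate gradient flow from finite-batch stochastic gradient descent (SGD) in a network of two ReLU units. After pretraining for time $T$, the flow learns a new task in time linear in $T$. SGD with batch size $b$ and step size $\eta$ remains stuck for a time exponential in $1/\eta$ as soon as $T\gtrsim\log(b/\eta)$. We give a short, self-contained proof of the whole theorem. For the flow, one explicit function of the angle and the amplitudes moves at constant speed on each task, up to an integrable error, and the delay is the ratio of the two speeds. For SGD, a single one-step computation covers both tasks and shows that the disagreement budget, capped at one, is a supermartingale on the new task. The proof needs no classification of critical points, no Hessian, no auxiliary process and no control of the relative size of the units under SGD. It also removes the fixed error $\varepsilon$ from the original probability bound.
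\end{abstract}

\section{Introduction}

Small-step SGD follows population gradient flow (GF) over any fixed time interval. It is therefore tempting to use the flow to predict how quickly a pretrained network adapts. \citet{zhao2026} showed that this prediction can be qualitatively wrong. In their model a source task aligns two ReLU units, and a target task can be learned only by splitting them. The flow splits them after a delay proportional to the pretraining time. SGD does not, because the splitting force comes from inputs that activate exactly one unit, and it is unlikely to draw one.

Their proof has many stages. It identifies the limit of the source flow through its critical points and analyzes the flow near that limit. It then follows SGD through a sequence of tubes in two coordinate systems and couples it to an auxiliary process. We show that two scalar functions do most of this work.

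\paragraph{Mechanism.}
Let $\delta$ be the angle between the units and $\omega_1,\omega_2$ their amplitudes. The interaction of the units pushes $\delta$ up and pushes $\log(\omega_1\omega_2)$ down, in both cases at a rate proportional to $\omega_1+\omega_2$. For a suitable increasing function $\psi$, the two effects cancel in the \emph{clock}
\[
 \Lambda=\psi(\delta)+\tfrac14\log(\omega_1\omega_2).
\]
With weight decay $\lambda$, the clock runs backward at speed $\lambda$ on the source and forward at speed $2/\pi-\lambda$ on the target.

For SGD, let $d$ measure the distance of the units from proportionality. A batch distinguishes the two gates with probability at most $bd$, while an update with a common gate shrinks $d$ by a factor $1-\gamma\eta$ on average. These two effects cancel in the \emph{capped budget}
\[
 \Gamma=\min\{1,\ bd/(\gamma\eta)\}.
\]
Because of the cap, it does not matter what a disagreeing batch does to $d$.

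\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A direct proof of the linear delay} (Section~\ref{sec:flow}). The clock gives global alignment on the source, its exact rate, and the recovery time on the target. The constants are uniform from the start.
\item \textbf{One estimate for both SGD phases} (Section~\ref{sec:sgd}). The source region is contained in the target region, so the task switch needs no separate analysis. The resulting probability bound is slightly stronger than the original one.
\end{itemize}

\section{Related Work}

\paragraph{The original proof.}
The model, the theorem and the explanation by rare disagreements are due to \citet{zhao2026}, and theirs is the only earlier proof we know. We reuse several of their ideas: the polar equations and angular caps, the differential inequality for $\log(a_i/\norm{w_i})$, the equation for the amplitude ratio, the projective coordinates with the source one-step estimate, and the budget $b\delta/\eta$. All that we need is proved again here. They exclude separated source critical points by eliminating the amplitudes from the stationarity equations; the clock carries out such an elimination along trajectories. The new ingredients are the clock and its truncation, the nested boxes that serve both tasks, and the supermartingale $\Gamma$.

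\paragraph{Population dynamics of ReLU units.}
The kernel formulas go back to \citet{cho2009} and \citet{tian2017}. Conservation of the balance $a_i^2-\norm{w_i}^2$ appears in \citet{du2018}, and its exponential decay under weight decay in \citet{kunin2021}. \citet{li2026} study collapse and splitting of two neurons for a two-neuron teacher. \citet{xu2026} prove angular contraction under weight decay for neurons within one activation cell of a finite sample. Both of the latter papers concern gradient flow.

\paragraph{Drift and stochastic stability.}
Our one concentration tool is a special case of the drift bound of \citet{hajek1982}, whose short proof we include. It also yields the usual finite-time tracking estimate of stochastic approximation \citep{benaim1999}. Bounding an exit probability by a stopped supermartingale is classical \citep{kushner1967}.

\section{Setting and Main Results}

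\paragraph{Model, tasks, and training.}
The input $X$ is uniform on the disk of radius $2$ in $\R^2$, so $\E\norm X^2=2$. With $\sigma(z)=\max\{z,0\}$ and $\theta=(a_1,w_1,a_2,w_2)\in\R^6$, the network and the source and target labels are
\[
 f_\theta(x)=a_1\sigma(w_1\cdot x)+a_2\sigma(w_2\cdot x),\qquad
 y_\src(x)=\sigma(e_1\cdot x),\qquad y_\tgt(x)=\norm x .
\]
The risk for a label $y$ is $R_y=\frac12\E(f_\theta(X)-y(X))^2$, and $R_\tgt$ denotes the target risk. Fix $\lambda\in(0,1/5]$. GF is the gradient flow of $R_y+\frac\lambda2\norm\theta^2$. A step of SGD draws fresh independent inputs $X_1,\dots,X_b$ and sets
\begin{equation}\label{eq:sgd}
\begin{gathered}
 a_i^+=a_i+\eta(\hat v_i\cdot w_i-\lambda a_i),\qquad
 w_i^+=w_i+\eta(a_i\hat v_i-\lambda w_i),\\
 \hat v_i=\frac1b\sum_{l=1}^b\bigl(y(X_l)-f_\theta(X_l)\bigr)\ind_{w_i\cdot X_l>0}\,X_l .
\end{gathered}
\end{equation}
Step $n$ corresponds to time $n\eta$. With $v_i=\E\hat v_i$, GF reads $\dot a_i=v_i\cdot w_i-\lambda a_i$ and $\dot w_i=a_iv_i-\lambda w_i$.

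\paragraph{Initialization.}
Put $r_i=\norm{w_i}$, $\omega_i=a_ir_i$ and $B=\omega_1+\omega_2$. Let $\alpha_i\in[0,\pi]$ be the angle between $w_i$ and $e_1$, and $\delta\in[0,\pi]$ the angle between $w_1$ and $w_2$. The set $\calD$ consists of the parameters with $a_i>0$ and $0<\omega_i<1$ for which $w_1,w_2$ lie strictly on opposite sides of the line $\R e_1$ and $\alpha_1+\alpha_2<\pi$. Fix any compact $K\subset\calD$. The explicit set used by \citet{zhao2026} is one such choice.

\paragraph{Fresh and warm runs.}
Both runs start at $\theta_0\in K$. The fresh run is target SGD. The warm run makes $\lfloor T/\eta\rfloor$ source steps and then switches to the target. Write $\tau_f$ and $\tau_w(T)$ for the target training time each needs to reach $R_\tgt\le0.4$. Define $\tau_{\rm GF}(T)$ in the same way with GF in both phases, so that $\tau_{\rm GF}(0)$ is the fresh GF time.

\begin{theorem}[Linear delay for GF, metastability for SGD]\label{thm:main}
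\textbf{(a) Gradient flow.} Uniformly over $\theta_0\in K$ and $T\ge0$,
\[
 \tau_{\rm GF}(T)=\frac{\lambda}{2/\pi-\lambda}\,T+O(1).
\]
\textbf{(b) Finite-batch SGD.} Fix $\gamma\in(0,\lambda)$. There are $t_0,C,c_*,\eta_0>0$, depending only on $\lambda,K,\gamma$, such that for all $b\ge1$, $\theta_0\in K$, $0<\eta\le\eta_0$ and $T,H\ge0$, and for any coupling of the two runs,
\begin{equation}\label{eq:main}
 \Pp\bigl(\tau_f\le t_0,\ \tau_w(T)>H\bigr)\ge
 1-\frac{Cb}{\eta}e^{-\gamma T}-C\Bigl(1+\frac{T+H}\eta\Bigr)e^{-c_*/\eta}.
\end{equation}
\end{theorem}

This contains Theorem~1 of \citet{zhao2026}. There, a further fixed $\varepsilon>0$ is subtracted on the right of \eqref{eq:main}, and the constants depend on it.

\section{Proof Overview}

Section~\ref{sec:flow} proves part (a) and shows that the source flow enters a small box. Section~\ref{sec:sgd} shows that source SGD follows it there and stays, while $d$ decays in mean. Target SGD can then leave a larger box only by moving against a drift or by raising $\Gamma$ to one. The appendices contain three elementary lemmas. The table lists what takes the place of each stage of the original argument.

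\begin{center}\small
\begin{tabular}{@{}p{0.55\textwidth}p{0.39\textwidth}@{}}
\toprule
\citet{zhao2026} & Here\\
\midrule
Hessian bounds, critical points, limit sets, exclusion of the origin and of dead units, normal attraction & The truncated clock decreases (Proposition~\ref{prop:source})\\[2pt]
Splitting coefficient, escape from a stopped tube, finite covers & The clock has constant speed (Propositions~\ref{prop:source} and~\ref{prop:target})\\[2pt]
Two coordinate systems, two allocation stopping times, three tubes, block induction & One lemma on nested boxes (Lemma~\ref{lem:step}) and a drift bound\\[2pt]
Auxiliary process, coupling, summed hazard & Optional stopping for $\Gamma$ (Proposition~\ref{prop:obstruction})\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Conventions.}
Throughout, $\{i,j\}=\{1,2\}$, $q=2/\pi$ and $A=q-\lambda$. We set $\mu=1/2$ on the source and $\mu=q$ on the target. Positive constants $c,C$ may change from line to line, and $x\asymp1$ means $c\le x\le C$.

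\section{One Clock Times Both Flows}\label{sec:flow}

\subsection{Population Equations}

For unit vectors $u,u'$ at angle $s\in[0,\pi]$, integration in polar coordinates gives
\begin{equation}\label{eq:kernel}
 \E[\sigma(u'\cdot X)\ind_{u\cdot X>0}X]=\frac{(\pi-s)u'+(\sin s)u}{2\pi},\qquad
 \E[\norm X\ind_{u\cdot X>0}X]=qu .
\end{equation}
In particular, the GF field is locally Lipschitz where $w_1,w_2\neq0$. The components of the first vector along $u$ and orthogonal to $u$ are
\[
 J(s)=\frac{\sin s+(\pi-s)\cos s}{2\pi},\qquad g(s)=\frac{(\pi-s)\sin s}{2\pi}=-J'(s).
\]
The function $J$ decreases from $1/2$ to $0$. Also $g(s)\le\frac12\min\{s,\pi-s\}$ and $g(s)=s/2+O(s^2)$.

Let $p_i=J(\alpha_i)$ on the source and $p_i=q$ on the target, and put $h_i=a_i/r_i$. By \eqref{eq:kernel}, the radial equations are
\begin{equation}\label{eq:radial}
 \dot a_i=r_iq_i-\lambda a_i,\qquad \dot r_i=a_iq_i-\lambda r_i,\qquad
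 q_i=p_i-\tfrac12\omega_i-\omega_jJ(\delta).
\end{equation}
The angular equations are
\begin{equation}\label{eq:angular}
\begin{aligned}
 \dot\alpha_i&=h_i\bigl(\omega_jg(\delta)-g(\alpha_i)\bigr),\quad \delta=\alpha_1+\alpha_2 &&\text{(source, in $\calD$)},\\
 \dot\delta&=(h_1\omega_2+h_2\omega_1)\,g(\delta) &&\text{(target)}.
\end{aligned}
\end{equation}
The target risk is
\begin{equation}\label{eq:risk}
 R_\tgt=1-qB+\tfrac14B^2-\omega_1\omega_2\bigl(\tfrac12-J(\delta)\bigr).
\end{equation}
Since $\omega_1\omega_2\le B^2/4$ and $0\le\frac12-J(\delta)\le\delta^2/4$,
\begin{equation}\label{eq:gap}
 \delta\le1\quad\Longrightarrow\quad R_\tgt\ge1-qB+\tfrac3{16}B^2\ge1-\tfrac43q^2>0.4 .
\end{equation}

In this section a \emph{source flow} starts in $K$. A \emph{target flow} starts with $a_i,r_i\in[1/M_0,M_0]$, $\omega_i\le1$ and $0<\delta<\pi$, for a fixed $M_0$. All constants and limits are uniform over these starting points. In particular they do not depend on the initial angle of a target flow.

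\begin{lemma}[Balance]\label{lem:balance}
Both flows exist for all time with $a_i,r_i>0$ and $0<\delta<\pi$, and source flows stay in $\calD$. For some $\epsilon>0$ they satisfy $\omega_i\le2\mu-2\epsilon$ and $h_i=1+O(e^{-ct})$.
\end{lemma}

The proof is in Appendix~\ref{app:balance}. Together with \eqref{eq:radial}, the lemma gives
\begin{equation}\label{eq:amp}
 \ddt\log\omega_i=(h_i+h_i^{-1})q_i-2\lambda=2(q_i-\lambda)+O(e^{-ct}).
\end{equation}
This will lead to perturbed logistic equations
\begin{equation}\label{eq:logistic}
 \ddt\log x=x_*-x+\varrho(t),\qquad x_*>0,\quad x(0)\asymp1,
\end{equation}
in which $\varrho$ is bounded and tends to zero. The reciprocal $z=1/x$ solves the linear equation $\dot z=1-(x_*+\varrho)z$. Hence $x\ge c$ and $x\to x_*$, uniformly if the assumptions on $\varrho$ hold uniformly. The bound $x\ge c$ needs only ``$\ge$'' in \eqref{eq:logistic}.

\subsection{The Clock}

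Define
\[
 S(s)=\frac{1+2J(s)}4\in\Bigl[\frac14,\frac12\Bigr],\qquad
 \psi(\delta)=\int_1^\delta\frac{S(s)}{g(s)}\,ds,\qquad
 \Lambda=\psi(\delta)+\tfrac14\log(\omega_1\omega_2).
\]
Then $\psi$ is an increasing bijection from $(0,\pi)$ onto $\R$, with $\psi(1)=0$ and $\psi(\delta)=\log\delta+O(1)$ on $(0,1]$. Write $S=S(\delta)$ and $\bar p=(p_1+p_2)/2$. Put $G=(h_1g(\alpha_1)+h_2g(\alpha_2))/g(\delta)$ on the source and $G=0$ on the target.

\begin{lemma}[Speed of the clock]\label{lem:clock}
Along both flows,
\begin{equation}\label{eq:clock}
 \ddt\psi(\delta)=SB-SG+O(e^{-ct}),\qquad
 \dot\Lambda=\bar p-SG-\lambda+O(e^{-ct}).
\end{equation}
Along source flows, $SG\ge\max\{S,\bar p\}-O(e^{-ct})$.
\end{lemma}
\begin{proof}
By \eqref{eq:angular}, $\dot\delta/g(\delta)=h_1\omega_2+h_2\omega_1-G$, and Lemma~\ref{lem:balance} gives the first identity. By \eqref{eq:radial} and \eqref{eq:amp}, the derivative of $\frac14\log(\omega_1\omega_2)$ is $\bar p-SB-\lambda+O(e^{-ct})$. Adding the two gives the second identity.

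On the source, $e_1$ lies in the cone spanned by the directions $\bar w_i=w_i/r_i$:
\[
 e_1=\beta_1\bar w_1+\beta_2\bar w_2,\qquad
 0<\beta_i=\frac{\sin\alpha_j}{\sin\delta}\le\frac{g(\alpha_j)}{g(\delta)}.
\]
The last inequality holds because $\pi-\alpha_j\ge\pi-\delta$. The triangle inequality gives $\beta_1+\beta_2\ge1$. Subadditivity of $\sigma$ gives
\[
 \sigma(e_1\cdot X)\le\beta_1\sigma(\bar w_1\cdot X)+\beta_2\sigma(\bar w_2\cdot X).
\]
Multiply this by $\frac12\sum_i\sigma(\bar w_i\cdot X)$ and take expectations to get $\bar p\le S(\beta_1+\beta_2)$. Thus $SG\ge\min\{h_1,h_2\}\max\{S,\bar p\}$, and $h_i=1+O(e^{-ct})$ finishes the proof.
\end{proof}

\subsection{Source Alignment and Target Recovery}

\begin{proposition}[Source flow]\label{prop:source}
Along source flows, $a_i,r_i\asymp1$ and $\psi(\delta(t))=-\lambda t+O(1)$. Moreover $w_i/a_i\to e_1$ and $a_1^2+a_2^2\to1-2\lambda$.
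\end{proposition}
\begin{proof}
Lemma~\ref{lem:clock} gives
\[
 \dot\Lambda\le-\lambda+O(e^{-ct}),\qquad \ddt\psi(\delta)\le S(B-1)+O(e^{-ct}).
\]
The clock could decrease because an amplitude vanishes, so we truncate it. With $\epsilon$ from Lemma~\ref{lem:balance}, let
\[
 \Lambda_*=\max\bigl\{\Lambda,\ \psi(\delta)+\tfrac12\log\epsilon\bigr\}.
\]
The second entry attains the maximum only if $\omega_1\omega_2\le\epsilon^2$. Then one amplitude is at most $\epsilon$ and the other at most $1-2\epsilon$, so $S(B-1)\le-\epsilon/4$. Hence $\dot\Lambda_*\le-\min\{\lambda,\epsilon/4\}+O(e^{-ct})$ almost everywhere. Integration gives $\psi(\delta)\le C-ct$, and therefore
\[
 \delta\le\pi-c,\qquad \alpha_1+\alpha_2=\delta=O(e^{-ct}).
\]
It follows that $S$, $J(\delta)$ and $p_i$ all equal $\frac12+O(e^{-ct})$. It also follows that $G=1+O(e^{-ct})$, since $g(\delta)\ge c\delta$ and $g(\alpha_1)+g(\alpha_2)-g(\delta)=O(\delta^2)$. Equations \eqref{eq:clock} and \eqref{eq:amp} become
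\[
 \dot\Lambda=-\lambda+O(e^{-ct}),\qquad \ddt\log\omega_i=1-2\lambda-B+O(e^{-ct}).
\]
So $\log(\omega_1/\omega_2)$ is bounded. The derivative of $\log B$ is a weighted mean of those of the $\log\omega_i$, so $B$ satisfies \eqref{eq:logistic} with $x_*=1-2\lambda$. Thus $\omega_i\asymp1$ and $B\to1-2\lambda$, and $\psi(\delta)=\Lambda+O(1)=-\lambda t+O(1)$. The remaining claims follow from $a_i^2=h_i\omega_i$, $r_i^2=\omega_i/h_i$, $h_i\to1$ and $\alpha_i\to0$. Here $h_i\asymp1$, because $h_i-h_i^{-1}=(a_i^2-r_i^2)/\omega_i$ and $a_i^2-r_i^2$ decays by \eqref{eq:radial}.
\end{proof}

\begin{proposition}[Target flow]\label{prop:target}
Along target flows, $a_i,r_i\asymp1$. With $t_*=\max\{0,-\psi(\delta(0))/A\}$, we have $R_\tgt>0.4$ for $0\le t<t_*-C$ and $R_\tgt\le0.3$ for $t\ge t_*+C$.
\end{proposition}
\begin{proof}
By \eqref{eq:radial}, \eqref{eq:amp} and $q_i\ge q-B/2$,
\[
 \ddt\log\frac{\omega_1}{\omega_2}=(\omega_2-\omega_1)(1-2J(\delta))+O(e^{-ct}),\qquad
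 \ddt\log B\ge2A-B-Ce^{-ct}.
\]
The main term of the first equation pushes $\log(\omega_1/\omega_2)$ toward zero, so this logarithm stays bounded. The second inequality gives $B\ge c$. Hence $\omega_i\asymp1$, and $a_i,r_i\asymp1$ as before.

On the target, \eqref{eq:clock} says $\dot\Lambda=A+O(e^{-ct})$. Therefore
\[
 \psi(\delta(t))=\psi(\delta(0))+At+O(1)\qquad\text{for all }t\ge0 .
\]
For $0\le t<t_*-C$ this is negative, so $\delta<1$ and \eqref{eq:gap} applies. It also shows that $\delta\to\pi$ uniformly as $t-t_*\to\infty$. With time measured from $t_*$, \eqref{eq:amp} is then an instance of \eqref{eq:logistic} for $x=\omega_i$, with $x_*=2A$ and $\varrho=-2\omega_jJ(\delta)+O(e^{-ct})$. So $\omega_i\to2A$, and \eqref{eq:risk} gives $R_\tgt\to1-2q^2+2\lambda^2<0.27$, uniformly as $t-t_*\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:balance} and Proposition~\ref{prop:source}, the source state at time $T$ starts a target flow, with one $M_0$ for all $T\ge0$ and $\theta_0\in K$. For this flow $t_*=\lambda T/A+O(1)$. Proposition~\ref{prop:target} gives $\tau_{\rm GF}(T)=t_*+O(1)$.
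\end{proof}

\section{Proof of the SGD Obstruction}\label{sec:sgd}

We use two standard estimates, both proved in Appendix~\ref{app:drift}.

\begin{lemma}[Negative drift]\label{lem:drift}
Let $(Y_n)$ be adapted to $(\calF_n)$ with $Y_0\le0$, let $\zeta$ be a stopping time, and let $0<\kappa\le M$. Suppose that $\abs{Y_{n+1}-Y_n}\le M\eta$ on $\{n<\zeta\}$, and that $\E[Y_{n+1}-Y_n\mid\calF_n]\le-\kappa\eta$ on $\{n<\zeta,\ Y_n\ge0\}$. Then for every integer $N\ge0$,
\[
 \Pp(\zeta\le N,\ Y_\zeta\ge1)\le(1+3N)\,e^{-\kappa/(M^2\eta)}.
\]
\end{lemma}

\begin{lemma}[Tracking]\label{lem:track}
On either task, let SGD $(\theta_n)$ and GF $\phi$ start at the same $\theta_0\in K$. Fix $\ell,r>0$ and put $N=\lceil\ell/\eta\rceil$. For small $\eta$, uniformly in $\theta_0$ and $b$, we have $\Pp(\norm{\theta_N-\phi(N\eta)}\ge r)\le Ce^{-c/\eta}$.
\end{lemma}

\subsection{Nested Boxes and One SGD Step}

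Let $\Sigma=\{e_1\}$ on the source, and let $\Sigma$ be the unit circle on the target. For $a_1,a_2>0$ put
\[
 u_i=w_i/a_i,\qquad d=\norm{u_1-u_2},\qquad \xi=\operatorname{dist}(u_1,\Sigma),\qquad m=a_1^2+a_2^2 .
\]
For a small $\rho>0$, define three rescaled coordinates and the corresponding boxes:
\[
 Y^d=\frac d{\rho^3},\quad Y^\xi=\frac\xi{\rho^2},\quad Y^m=\frac{m-2(\mu-\lambda)}\rho,\qquad
 \calB(k)=\{a_1,a_2>0,\ \ Y^d,Y^\xi,Y^m<k\}.
\]
A subscript indicates the task. Passing from source to target enlarges both $\Sigma$ and $\mu$, so
\begin{equation}\label{eq:nested}
 \calB_\src(k)\subset\calB_\tgt(k).
\end{equation}
The boxes do not restrict $a_1/a_2$ or bound $m$ away from zero. Recall that $\Gamma=\min\{1,bd/(\gamma\eta)\}$.

\begin{lemma}[One step]\label{lem:step}
Fix $\gamma\in(0,\lambda)$. If $\rho$ is small enough and $\eta\le\rho^5$, the following hold for every $b$, for either task, and for one SGD step from any $\theta\in\calB(3)$.
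\begin{enumerate}
\item[(i)] $R_\tgt(\theta)>0.4$ and $a_1^+,a_2^+>0$. Each of $Y^d,Y^\xi,Y^m$ changes by at most $C\eta/\rho^3$.
\item[(ii)] If $Y\in\{Y^\xi,Y^m\}$ and $Y\ge1$, then $\E Y^+\le Y-\gamma\eta$.
\item[(iii)] On the source, $\E d^+\le(1-\gamma\eta)d$.
\item[(iv)] On the target, $\E\Gamma^+\le\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Constants in this proof do not depend on $\rho$, $\eta$ or $b$. We use twice the inequality
\begin{equation}\label{eq:norm}
 \norm{z+z'}\le\norm z+\frac{z\cdot z'}{\norm z}+\frac{\norm{z'}^2}{2\norm z}\qquad(z\ne0),
\end{equation}
which follows from $\sqrt{1+s}\le1+s/2$.

\emph{Part (i).} In the box, $m\le2$ and $\frac12\le\norm{u_i}\le2$. Since $f_\theta(x)=\sum_ia_i^2\sigma(u_i\cdot x)$, every batch has $\hat v_i=O(1)$. The update \eqref{eq:sgd} becomes
\begin{equation}\label{eq:proj}
 a_i^+=a_i\bigl[1+\eta(\hat v_i\cdot u_i-\lambda)\bigr],\qquad
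 u_i^+=\Phi(u_i,\hat v_i),\qquad
 \Phi(u,v)=u+\eta\,\frac{v-(v\cdot u)u}{1+\eta(v\cdot u-\lambda)} .
\end{equation}
This gives positivity and the increment bounds. Also $d\ge2\sqrt{\norm{u_1}\norm{u_2}}\,\sin(\delta/2)\ge\delta/\pi$. So $\delta\le1$, and \eqref{eq:gap} bounds the risk. We also record that an input activates exactly one unit with probability $\delta/\pi\le d$.

\emph{The mean of $\hat v_1$.} Let $u_*$ be the point of $\Sigma$ nearest to $u_1$, and put $z=u_1-u_*$, so $\norm z=\xi<3\rho^2$. By \eqref{eq:kernel}, the target label contributes exactly $\mu u_*$ to $v_1$. The source label contributes
\[
 \frac{e_1}2+\frac{(\sin\alpha_1)(\bar w_1-e_1)+(\sin\alpha_1-\alpha_1)e_1}{2\pi}=\mu u_*+O(\xi^2).
\]
The network equals $m\sigma(u_1\cdot x)+O(d)$ on the disk, so it contributes $-mu_1/2+O(d)$. On both tasks, therefore,
\begin{equation}\label{eq:mean}
 v_1=\nu u_1-\mu z+O(\rho^3),\qquad
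 \nu:=\mu-\frac m2=\lambda-\frac\rho2\,Y^m\in(\lambda-2\rho,\ \mu).
\end{equation}

\emph{Part (ii).} Split $z=z_\parallel+z_\perp$ into parts parallel and orthogonal to $u_*$. Since $\norm{u_1}^2=1+2z\cdot u_*+O(\rho^4)$, equations \eqref{eq:proj} and \eqref{eq:mean} give
\[
 \frac{\E u_1^+-u_1}\eta
 =\nu(1-\norm{u_1}^2)u_1-\mu\bigl(z-(z\cdot u_1)u_1\bigr)+O(\rho^3)
 =-2\nu z_\parallel-\mu z_\perp+O(\rho^3).
\]
Suppose $\xi\ge\rho^2$. Apply \eqref{eq:norm} to $\xi^+\le\norm{z+(u_1^+-u_1)}$ and use $\mu>\nu>0$:
\[
 \E\xi^+\le\xi-\eta\nu\xi+O(\eta\rho^3+\eta^2/\rho^2)\le\xi-\eta\rho^2\bigl(\lambda-O(\rho)\bigr).
\]
This proves the claim for $Y^\xi$.

Next, $v_i\cdot u_i=\E[(y-f_\theta)(X)\,\sigma(u_i\cdot X)]$, so $v_2\cdot u_2=v_1\cdot u_1+O(d)=\nu+O(\rho^2)$. By \eqref{eq:proj},
\[
 \E m^+-m=2\eta m\bigl(\nu-\lambda+O(\rho^2)\bigr)=-\eta\rho\,m\bigl(Y^m+O(\rho)\bigr).
\]
If $Y^m\ge1$, then $m\ge2(\mu-\lambda)\ge3/5>\gamma$, which proves the claim for $Y^m$.

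\emph{A common gate contracts.} Let $d'=\norm{\Phi(u_1,\hat v_1)-\Phi(u_2,\hat v_1)}$, and write $u_1-u_2=d\,e$ with $\norm e=1$. The difference between $\Phi(u,v)$ and $u+\eta(v-(v\cdot u)u)$ has $u$-derivative $O(\eta^2)$. Hence
\[
 d'=d\,\bigl\|e-\eta\bigl[(\hat v_1\cdot u_1)e+(\hat v_1\cdot e)u_2\bigr]+O(\eta^2)\bigr\| .
\]
Apply \eqref{eq:norm} and take expectations, using $u_i=u_*+O(\rho^2)$ and $v_1=\nu u_*+O(\rho^2)$:
\begin{equation}\label{eq:common}
 \E d'\le d\bigl[1-\eta\nu\bigl(1+(u_*\cdot e)^2\bigr)+O(\eta\rho^2)\bigr]
 \le d\bigl[1-\eta\lambda+O(\eta\rho)\bigr].
\end{equation}

\emph{Part (iii).} By \eqref{eq:proj}, $d^+\le d'+C\eta\norm{\hat v_1-\hat v_2}$. Only inputs $x$ that activate exactly one unit contribute to $\hat v_1-\hat v_2$. For such $x$, zero lies between $u_1\cdot x$ and $u_2\cdot x$. So $\abs{u_i\cdot x}\le2d$ and $\abs{e_1\cdot x}\le2d+2\xi$, and the source residual at $x$ is $O(\rho^2)$. These inputs have probability at most $d$, so $\E\norm{\hat v_1-\hat v_2}=O(\rho^2d)$. Now use \eqref{eq:common}.

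\emph{Part (iv).} With probability at least $1-bd$, the two gates agree on the whole batch, and then $d^+=d'$. In every case $\Gamma^+\le1$. Hence, by \eqref{eq:common},
\[
 \E\Gamma^+\le bd+\frac b{\gamma\eta}\,\E d'\le bd+\frac b{\gamma\eta}(1-\gamma\eta)d=\frac{bd}{\gamma\eta}.
\]
Since also $\E\Gamma^+\le1$, we get $\E\Gamma^+\le\Gamma$.
\end{proof}

From now on $\rho$ is fixed and $\eta\le\rho^5$.

\subsection{Optional Stopping on the Target}

\begin{proposition}[Target obstruction]\label{prop:obstruction}
Start target SGD at any point of $\calB_\tgt(2)$, and let $d_0$ be the initial value of $d$. For every integer $N\ge0$,
\[
 \Pp\Bigl(\min_{n\le N}R_\tgt(\theta_n)\le0.4\Bigr)\le\frac{bd_0}{\gamma\eta}+C(1+N)e^{-c/\eta}.
\]
\end{proposition}
\begin{proof}
Let $\zeta$ be the exit time from $\calB_\tgt(3)$. By Lemma~\ref{lem:step}(i), the event forces $\zeta\le N$, and one of the three coordinates is at least $3$ at time $\zeta$. By Lemma~\ref{lem:step}(i) and (ii), Lemma~\ref{lem:drift} applies to $Y^\xi-2$ and to $Y^m-2$. So exit through either of these coordinates has probability at most $C(1+N)e^{-c/\eta}$.

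In the remaining case $d_\zeta\ge3\rho^3\ge\gamma\eta$, so $\Gamma_\zeta=1$. By Lemma~\ref{lem:step}(iv), $\Gamma_{n\wedge\zeta}$ is a nonnegative supermartingale. This case therefore has probability at most $\E\Gamma_{N\wedge\zeta}\le\Gamma_0\le bd_0/(\gamma\eta)$.
\end{proof}

\subsection{Composition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Fresh run.} The time $t_*$ in Proposition~\ref{prop:target} is bounded on $K$. So all target flows from $K$ have $R_\tgt\le0.3$ from some fixed time $t_1$ on. These flows are bounded, and $R_\tgt$ is Lipschitz on bounded sets. Lemma~\ref{lem:track} with $\ell=t_1$ and small $r$ gives $\Pp(\tau_f>t_0)\le Ce^{-c/\eta}$ for $t_0=t_1+1$.

\emph{Source phase.} By Proposition~\ref{prop:source}, all source flows lie in $\calB_\src(1/2)$ from some fixed time $L$ on. Since $a_i,r_i\asymp1$, a ball of fixed radius around each such state lies in $\calB_\src(1)$. Put $n_0=\lceil L/\eta\rceil$ and $n_1=\lfloor T/\eta\rfloor$. We may assume $T\ge L+1$, so that $n_1\ge n_0$, because otherwise \eqref{eq:main} is trivial for $C\ge e^{\gamma(L+1)}$.

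For $n_0\le n\le n_1$, let $E_n$ be the event that $\theta_{n_0}\in\calB_\src(1)$ and $\theta_{n_0},\dots,\theta_n\in\calB_\src(2)$. Lemma~\ref{lem:track} gives $\Pp(E_{n_0}^c)\le Ce^{-c/\eta}$. By Lemma~\ref{lem:step}(ii) and (iii), each of the three coordinates $Y$ has drift at most $-\gamma\eta$ in the box when $Y\ge1$. On $E_{n_0}$, apply Lemma~\ref{lem:drift} to each $Y-1$, from step $n_0$ until the exit from $\calB_\src(2)$. This gives
\[
 \Pp(E_{n_1}^c)\le C(1+T/\eta)e^{-c/\eta}.
\]
The events $E_n$ decrease, so iterating Lemma~\ref{lem:step}(iii) also gives
\[
 \E[d_{n_1}\ind_{E_{n_1}}]\le\rho^3(1-\gamma\eta)^{n_1-n_0}\le Ce^{-\gamma T}.
\]

\emph{Target phase.} On $E_{n_1}$, the checkpoint lies in $\calB_\tgt(2)$ by \eqref{eq:nested}. Condition on it and apply Proposition~\ref{prop:obstruction} with $N=\lfloor H/\eta\rfloor$:
\[
 \Pp(\tau_w(T)\le H)\le\Pp(E_{n_1}^c)+\frac b{\gamma\eta}\,\E[d_{n_1}\ind_{E_{n_1}}]+C(1+H/\eta)e^{-c/\eta}.
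\]
A union bound with the fresh run proves \eqref{eq:main}.
\end{proof}

\section{Conclusion and Future Work}

Each half of the theorem of \citet{zhao2026} comes from one cancellation. In the clock, the repulsion between the units cancels against their competition for amplitude. In the capped budget, the chance of a disagreement cancels against the contraction under a common gate. The error $\varepsilon$ in the original statement paid for drift of the ratio $a_1/a_2$. It is absent here because Lemma~\ref{lem:step} holds for every value of that ratio.

\paragraph{Scope and extensions.}
The clock uses the fact that two units define a single angle, and we do not know an analogue for wider networks. Like the original proof, ours reaches every rate $\gamma<\lambda$. It does not decide whether \eqref{eq:main} holds with $\gamma=\lambda$.

\appendix

\section{Drift and Tracking}\label{app:drift}

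\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Put $s=\kappa/M^2$ and $Z_n=e^{sY_n/\eta}$, and note that $sM\le1$. Work on $\{n<\zeta\}$. If $Y_n\ge0$, the bound $e^x\le1+x+x^2$ for $\abs x\le1$ gives
\[
 \E[Z_{n+1}\mid\calF_n]\le Z_n(1-s\kappa+s^2M^2)=Z_n .
\]
If $Y_n<0$, then $Z_{n+1}\le e^{sM}<3$. Hence $\E Z_{N\wedge\zeta}\le1+3N$, and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
By Propositions~\ref{prop:source} and~\ref{prop:target}, the flows from $K$ stay in a compact subset of $\{w_1,w_2\ne0\}$. Decrease $r$ so that the closed $r$-neighborhood of this set also lies in $\{w_1,w_2\ne0\}$. On that neighborhood, sample gradients are bounded and the GF field is $L_0$-Lipschitz for some $L_0$.

Let $\Delta_n=\theta_n-\phi(n\eta)$, and let $\zeta$ be the first $n$ with $\norm{\Delta_n}\ge r$ or $n=N$. For $n<\zeta$, the increment $\Delta_{n+1}-\Delta_n$ is $O(\eta)$, and its conditional mean has norm at most $L_0\eta\norm{\Delta_n}+C\eta^2$. Thus $\E[\norm{\Delta_{n+1}}^2\mid\calF_n]\le e^{2L_0\eta}\norm{\Delta_n}^2+C\eta^2$. The process
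\[
 Y_n=2r^{-2}e^{(2L_0+1)(N-n)\eta}\norm{\Delta_n}^2-1
\]
starts at $-1$. Before $\zeta$ it has increments $O(\eta)$ and satisfies $\E[Y_{n+1}+1\mid\calF_n]\le e^{-\eta}(Y_n+1)+C\eta^2$. For small $\eta$, its drift is therefore at most $-\eta/2$ when $Y_n\ge0$. If $\norm{\Delta_N}\ge r$, then $Y_\zeta\ge1$. Lemma~\ref{lem:drift} bounds the probability of this by $(1+3N)e^{-c/\eta}$, and decreasing $c$ absorbs the factor $N=O(1/\eta)$.
\end{proof}

\section{Invariance and Balance}\label{app:balance}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Work on the maximal time interval on which $a_i,r_i>0$ and $0<\delta<\pi$. On the source, require also $\alpha_1,\alpha_2>0$, so that $\delta=\alpha_1+\alpha_2$. By \eqref{eq:radial}, the quantity $k_i=a_i^2-r_i^2$ equals $k_i(0)e^{-2\lambda t}$.

\emph{Amplitudes.} Equation \eqref{eq:radial} gives
\[
 \dot\omega_i=\sqrt{4\omega_i^2+k_i^2}\;q_i-2\lambda\omega_i,\qquad q_i\le\mu-\omega_i/2 .
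\]
At the level $\omega_i=2\mu-2\epsilon$, this yields $\dot\omega_i\le C\epsilon-4\lambda(\mu-\epsilon)$, with $C$ independent of $\epsilon$. Choose $\epsilon$ so small that the right side is negative and all initial amplitudes are below this level. Then $\omega_i\le2\mu-2\epsilon$ throughout.

\emph{A lower bound on $q_i$.} We claim that $q_i\ge c-\omega_i/2$. On the target, $p_i-\omega_jJ(\delta)\ge q-\omega_j/2\ge\epsilon$. On the source, $g$ decreases on $[\pi/2,\pi]$, while $\alpha_i<\delta$ and $\omega_j<1$. So \eqref{eq:angular} gives $\dot\alpha_i\le0$ whenever $\alpha_i\ge\pi/2$. Hence $\alpha_i\le\pi-c$, and
\[
 p_i-\omega_jJ(\delta)\ge(1-\omega_j)J(\alpha_i)\ge2\epsilon J(\pi-c)>0 .
\]

\emph{Balance.} By \eqref{eq:radial}, $\ddt\log h_i=-q_i(h_i-h_i^{-1})$. Both $\log h_i$ and $h_i-h_i^{-1}=k_i/\omega_i$ have the constant sign of $k_i$, and $\abs{h_i-h_i^{-1}}\ge2\abs{\log h_i}$. Therefore
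\[
 \ddt\abs{\log h_i}\le\Bigl(\frac{\omega_i}2-c\Bigr)\abs{h_i-h_i^{-1}}\le\frac{\abs{k_i}}2-2c\abs{\log h_i}.
\]
This gives $\abs{\log h_i}=O(e^{-ct})$, with a smaller $c$.

\emph{No exit.} Since $q_i$, $h_i$ and $h_i^{-1}$ are bounded, $\log a_i$ and $\log r_i$ have bounded derivatives. By \eqref{eq:angular} and $g(s)\le\frac12\min\{s,\pi-s\}$, we have $\dot\delta\le C(\pi-\delta)$ on both tasks, $\dot\alpha_i\ge-C\alpha_i$ on the source, and $\dot\delta\ge0$ on the target. So the solution neither blows up nor reaches a boundary in finite time, and the maximal interval is $[0,\infty)$.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem[Bena\"{\i}m(1999)]{benaim1999} Michel Bena\"{\i}m.
\newblock Dynamics of stochastic approximation algorithms.
\newblock In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem[Cho and Saul(2009)]{cho2009} Youngmin Cho and Lawrence K. Saul.
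\newblock Kernel methods for deep learning.
\newblock In \emph{NeurIPS}, 2009.

\bibitem[Du et~al.(2018)]{du2018} Simon S. Du, Wei Hu, and Jason D. Lee.
\newblock Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced.
\newblock In \emph{NeurIPS}, 2018.

\bibitem[Hajek(1982)]{hajek1982} Bruce Hajek.
\newblock Hitting-time and occupation-time bounds implied by drift analysis with applications.
\newblock \emph{Advances in Applied Probability}, 14(3):502--525, 1982.

\bibitem[Kunin et~al.(2021)]{kunin2021} Daniel Kunin, Javier Sagastuy-Brena, Surya Ganguli, Daniel L. K. Yamins, and Hidenori Tanaka.
\newblock Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics.
\newblock In \emph{ICLR}, 2021.

\bibitem[Kushner(1967)]{kushner1967} Harold J. Kushner.
\newblock \emph{Stochastic Stability and Control}.
\newblock Academic Press, 1967.

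\bibitem[Li et~al.(2026)]{li2026} Binghua Li, Mengzhe Li, Denny Wu, and Tianhao Wang.
\newblock Gradient descent on two {ReLU} neurons: Global landscape and bifurcation dynamics.
\newblock arXiv:2610.42118, 2026.

\bibitem[Tian(2017)]{tian2017} Yuandong Tian.
\newblock An analytical formula of population gradient for two-layered {ReLU} network and its applications in convergence and critical point analysis.
\newblock In \emph{ICML}, 2017.

\bibitem[Xu et~al.(2026)]{xu2026} Cheng Xu, Pengxiao Lin, Zhangchen Zhou, and Zhi-Qin John Xu.
\newblock Weight decay and neuron condensation: A three-stage analysis of two-layer {ReLU} networks.
\newblock arXiv:2610.04533, 2026.

\bibitem[Zhao et~al.(2026)]{zhao2026} Ruoyu Zhao, Mingxuan Zhang, Jianbo Dai, Jiaqi Wu, Chenyu Zhu, and Tong Che.
\newblock Rare gate disagreements can limit plasticity: When gradient flow mispredicts finite-batch {SGD}.
\newblock arXiv:2610.11475, 2026.
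\end{thebibliography}
}
\end{document}
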